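# Approximating the Frequency Distribution and the Higher Moments of Substrings in a Stream using a Small Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the inspection of network payloads and in genome analysis, the items to be counted are the overlapping substrings of length $k$ (the $k$-grams) of one long stream. The usual way to sketch them stores the last $k$ symbols. We show that this window is unnecessary for the frequency distribution, and that the higher frequency moments become cheaper as $k$ grows.

We give two one-pass randomized algorithms for a stream of known length $N$. The first works for any given $k$ in $\tilde O(\epsilon^{-2})$ bits. For all $\tau$ at once, it estimates how many $k$-grams occur at least $\tau$ times, within $\epsilon$ times the number of distinct $k$-grams. The second works for fixed $p\ge2$ and $k\le N/2$ in $\tilde O((N/k)^{1-2/p})\cdot\mathrm{poly}(1/\epsilon)$ bits. It approximates the $p$-th frequency moment of the $k$-grams within a factor $1\pm\epsilon$. For $p>2$ and constant $\epsilon$, this is optimal up to polylogarithmic factors over alphabets of size $O(N)$, and over the binary alphabet if $k\ge9\log_2N$.

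**Keywords:** Streaming algorithm, Frequency distribution, Frequency moment, Substring

## 1 Introduction

A worm can be detected from the substrings that recur in network payloads [16], and the frequency distribution of substrings is a standard summary of sequencing data [17]. In these applications an item does not arrive at once. It is spread over $k$ steps, and it overlaps its neighbors.

Yim, Yamauchi, Kijima and Yamashita [18] studied the *frequency distribution* of ordinary items, that is, the number of items of frequency at least $2^j$ for each $j$. They left two tasks: to estimate it more precisely, and to apply it to the *frequency moments* $F_p$ [1]. For ordinary items, good methods are available for both. Sampling distinct items gives additive error $\epsilon F_0$ (Datar and Muthukrishnan [8], refined by Chen, Indyk and Woodruff [7]). Estimating the sizes of frequency classes gives $F_p$ in $\tilde O(N^{1-2/p})$ bits (Indyk and Woodruff [11]), which is nearly optimal for $p>2$ [2, 6].

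These methods hash every item, and a rolling hash of all $k$-grams stores $k$ symbols. The closest work that avoids this is by Ergün, Jowhari and Sağlam [9]. They approximate the moments of $k$-grams in $\tilde O(N^{1-1/p})$ bits by combining the estimator of [1] with streaming pattern matching [15, 5]. They approximate the number of distinct $k$-grams in $\tilde O(\sqrt N)$ bits. The streaming algorithm of Becker et al. [3] for the related substring complexity also uses $\tilde O(\sqrt N)$ bits.

### Our Results

We carry out both tasks of [18] for $k$-grams. Table 1 compares the space bounds for constant $\epsilon$.

Table 1: One-pass space for statistics of $k$-grams.

| Problem | Earlier methods | This paper |
|---|---|---|
| Frequency distribution, exact thresholds, error $\epsilon F_0$ | $\tilde O(k)$ | $\tilde O(1)$ |
| $F_p$, for fixed $p>2$ and $k\le N/2$ | $\tilde O(\min\{k+N^{1-2/p},\,N^{1-1/p}\})$ | $\tilde\Theta((N/k)^{1-2/p})$ |

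The second row is the main result. Its lower bound needs either a large alphabet or $k\ge9\log_2N$. The stream may contain almost $N$ distinct $k$-grams, and a single one of them may dominate $F_p$. Nevertheless, the moment costs about as much as that of a stream of $N/k$ ordinary items. For $p=4$ and $k=\sqrt N$, the space falls from about $N^{1/2}$ to about $N^{1/4}$.

The moment is obtained from an estimate of the tail of the frequency distribution. At threshold $\tau$ its error is $\epsilon F_p/\tau^p$, with the threshold relaxed by a factor $1+\epsilon$.

**Organization.** Section 2 gives the definitions, the tools and the ideas. Section 3 presents the algorithms and states the theorems. All proofs are in Appendix A.

## 2 Preliminary

### 2.1 Problem Definition

The stream is $S=e_1,\dots,e_N$ with $e_i\in[1,m]$. It is fixed in advance, and $N$, $m$ and $k$ are known. We write $S[a,b)=e_a\cdots e_{b-1}$ and index other strings from $0$. *Time $t$* is the moment just before $e_t$ is read.

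For $1\le y\le n=N-k+1$, the $k$-gram at position $y$ is $w_y=S[y,y+k)$. Let $f(x)$ be the number of occurrences of a string $x$, overlaps included. For real $\tau>0$ and $p>0$, put
$$C(\tau)=|\{w\in[1,m]^k:f(w)\ge\tau\}|,\qquad F_p=\sum_{w\in[1,m]^k}f(w)^p,\qquad F_0=C(1).$$
For $k=1$, the values $C(2^j)$ are the frequency distribution of [18].

The notation $\tilde O$ hides powers of $\log(Nm)$. Constants and degrees of polynomials may depend on $p$. Stored random bits count as space.

### 2.2 Periods and Pattern Matching

A string $x$ has *period* $\pi$ if $x[i]=x[i+\pi]$ whenever both are defined. Its smallest period is $\mathrm{per}(x)$. We use the following standard consequence of the theorem of Fine and Wilf [10].

**Fact 2.1.** *If two substrings with periods $\pi$ and $\pi'$ overlap in at least $\pi+\pi'$ symbols, their union has period $\gcd(\pi,\pi')$. In particular, if two occurrences of $u$ are at distance at most $|u|/2$, then the distance is a multiple of $\mathrm{per}(u)$, and their union has period $\mathrm{per}(u)$.*

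Let $\varphi$ be a Karp–Rabin fingerprint [14] of $O(\log(Nm))$ bits that includes the length, and put $\Phi(t)=\varphi(S[1,t))$. Any two of $\varphi(x)$, $\varphi(x')$ and $\varphi(xx')$ determine the third. We only compare substrings of the stream and of their periodic continuations. There are $\mathrm{poly}(N)$ of these, so with probability $1-1/\mathrm{poly}(N)$ no two collide. We therefore analyze the algorithms with exact comparisons.

A *signature* of $u$ is a list of $O(\log^2N)$ fingerprints of prefixes of $u$, with lengths $1=b_0<b_1<\dots$ ending at $|u|$ and satisfying $b_{r+1}\le2b_r$. Parts (a) and (b) of the next lemma are known [15, 5, 9]. Part (c) lets us lengthen a pattern to the left, although those symbols have already passed.

**Lemma 2.2.** *Each of the following can be done in $\tilde O(1)$ bits.*

*(a) Given a signature of $u$ and starting at time $t$, report each occurrence $s\ge t$ of $u$ at time $s+|u|$, together with $\Phi(s)$. The entry of length $b_r$ is not needed before time $t+b_r$.*

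*(b) Given $R$ and a length of at least $4R$, decide whether the next substring of that length has a period at most $R$. If so, find its smallest period $\pi$ and the fingerprint of its last $\pi$ symbols.*

*(c) Let $\Delta\le|u|/4$ be a power of two. With each occurrence $s\ge t+\Delta$ in (a), report a shift $d\in[0,\Delta)$, the value $\Phi(s-d)$, and a signature of $S[s-d,s+|u|)$ with $O(\log N)$ additional entries. For each fixed $s$, the shift is uniformly distributed.*

### 2.3 An Idea of the Algorithms

To count a sampled $k$-gram exactly, we must follow all its occurrences from their first symbols, before we know what they are. The simple algorithm starts at every position and repeatedly thins the survivors by fair coins, in the spirit of the nested samples of [18]. The coins are hashes of the prefix read so far, so equal $k$-grams share their fate. Coins are flipped only at prefixes that are far from periodic. Few distinct $k$-grams can share such a prefix, and this bounds the variance.

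The main algorithm samples positions and counts later occurrences, as in [1]. Samples of similar age compete for memory, an idea of Jayaram, Woodruff and Zhou [12]. This alone does not beat $N^{1-2/p}$.

To gain the factor depending on $k$, we sample fewer positions and hold strings slightly shorter than $k$. Such a sample may lie inside a frequent $k$-gram at an unknown offset. It moves to a later occurrence of its string and splits into two longer samples, as in the splitting method for rare events [13]. It splits only if the string has been seen with two different continuations. An entropy argument shows that such strings are rare, which saves space. The moves form a partial injection that misses few occurrences, which keeps the final sample nearly uniform on the frequent $k$-grams.

## 3 Algorithms

### 3.1 Simple Algorithm

We define the *checkpoints* of a string $x$. The first is $1$. After a checkpoint $c$, the next one is defined as follows, provided $x$ is long enough.

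- If $x[c,5c)$ has no period at most $c$, it is $5c$.
- Otherwise let $\pi=\mathrm{per}(x[c,5c))$. It is the least number $5c+i\pi$, $i\ge1$, such that $x[c,5c+i\pi)$ does not have period $\pi$.

A prefix whose length is a checkpoint is a *node*. This property depends only on the prefix. Nodes of length $1$ have *depth* $0$, and each subsequent node has the previous one as its *parent*. Depths are $O(\log N)$. The *weight* $\omega(u)$ is the largest power of two not exceeding $|u|$.

The hash functions below are applied to fingerprints. They are mutually independent, and each is $q$-wise independent for a sufficiently large even $q=\Theta(\log N)$.

**Algorithm 1** Simple Algorithm

```
Require: stream S, length k, a power of two D (a guess for F_0)
1: Choose hash functions h_1, h_2, ... and h_*.
2: for each position y ≤ n, in parallel, while reading w_y do
3:    At each node u of depth r ≥ 1 with parent u', read log2(ω(u)/ω(u'))
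      coins from h_r(u). Abandon y unless all are tails.
4:    if y survives and the longest node u of w_y has |u| ≤ 6D then
5:       Read log2(8D/ω(u)) coins from h_*(w_y).
6:       If all are tails, add 1 to the counter of φ(w_y).
7: return 8D × (number of counters of value ≥ τ), for every τ
```

Appendix A.2 shows how to run the parallel loop in small space, how to count the $k$-grams excluded in line 4, and how to choose $D$. With repetition, this gives the following.

**Theorem 3.1.** *For every $1\le k\le N$ and $0<\epsilon<1$, there is a one-pass algorithm using $\tilde O(\epsilon^{-2})$ bits whose output satisfies, with probability at least $2/3$,*
$$|\hat C(\tau)-C(\tau)|\le\epsilon F_0\quad\text{for all }\tau\ge1 .$$

### 3.2 Main Algorithm

Fix $p\ge2$ and $k\le N/2$, and put
$$\nu=N/k,\qquad \sigma=\nu^{1-2/p}.$$
The algorithm receives a guess $U\ge6F_p$ and an integer threshold $1\le\tau\le U^{1/p}$. Since $F_p\ge n>N/2$, we have $U\ge N$. When the stream ends, the algorithm feeds itself $4k$ new symbols, all different.

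**Parameters.** For a small constant $c_0>0$, put
$$\eta=\frac{c_0\epsilon^2}{\log_2 N},\quad \lambda=\eta^{-p-2},\quad M=\frac U{\tau^p},\quad L=\eta\tau,\quad g=\lceil\epsilon\tau\rceil,\quad B=\Big\lceil\frac{\lambda\sigma\log_2^2N}{\eta}\Big\rceil .$$
Let $\Delta_0$ be the least power of two that is at least $M/\eta^p$, and put
$$\Delta_j=2^j\Delta_0,\qquad \rho_j=\frac{\lambda}{\tau\Delta_j},\qquad K=\frac{k}{100\Delta_0}.$$
If $N\le\lambda^p$, we store the stream. Otherwise $\rho_0\le1$, because $\tau\Delta_0\ge U^{1/p}$.

There are levels $0,\dots,J$, where $J$ is chosen as follows.

- **Case A** ($K\le\nu$): $J=\max\{0,\lfloor(1-2/p)\log_2K\rfloor\}$.
- **Case B** ($K>\nu$): $J=\lfloor\log_2K\rfloor$.

If $J\ge1$, then $\Delta_J\le k/100$.

**Cores and lists.** Put $\ell_0=k$ and $\ell_j=\ell_{j-1}-\Delta_j$, so that $\ell_j>k-2\Delta_j$. Put $\kappa=\lceil k/4\rceil$. At level $j$, the *core* of position $s$ is $S[s,s+\ell_j)$, and its *extension* is $S[s,s+k+\Delta_j)$. The position is *last* if its core does not occur at any of $s+1,\dots,s+\kappa$.

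For $j\ge1$, let $P_j$ be the set of $s\in[1,N]$ whose core has a period at most $3\Delta_j$. Let $Q_j$ be the set of last positions in $[1,N]\setminus P_j$. Put $Q_0=[1,n]$.

For $j\ge1$, divide $Q_j$ into increasing *lists* according to the core and the value of $\lfloor s/\kappa\rfloor\bmod16$. Members of one list are more than $\kappa$ apart, hence more than $15\kappa$ apart.

**Targets.** The *target* of a list member is the following later member of its list, if it exists.

- In Case A, cut the list into maximal *runs* of members with equal extensions. The target of the $a$-th member from the end of a run is the $a$-th member from the start of the next run that has at least $a$ members.
- In Case B, the target is $\lceil2L\rceil$ places later.

In both cases, different members have different targets.

**Tokens.** A level-$j$ *token* is a sample at a position $y\in Q_j$. It becomes *active* at time $y+3k$, and it has a counter that starts at $1$.

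A token of level $j\ge1$ processes each later member $s$ of its list at time $s+2k$. In Case A, its counter increases for each such member of its own run.

A token of level $0$ increases its counter at each later occurrence of $w_y$. If $J\ge1$ and $\mathrm{per}(w_y)>3\Delta_1$, it skips the occurrences that begin before $y+3k$.

**Algorithm 2** Main Algorithm

```
Require: stream S, length k, guess U, threshold τ
1: For each y in Q_J, create a level-J token at y with probability ρ_J.
2: For each j < J and y in Q_j, with probability ρ_j draw d uniformly from
   [0, Δ_{j+1}), and create a level-j token at y if y + d is in P_{j+1}.
3: When a token of level j ≥ 1 processes its target s, replace it by
   level-(j-1) tokens at s - d and s - d', with d, d' independent and
   uniform in [0, Δ_j). Discard level-0 tokens at positions above n.
4: For each level and each dyadic interval I, at time max(I) + 3k, keep only
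   the B active tokens of that level in I that have the largest counters.
5: return (number of level-0 tokens with final counter in [τ, τ+g)) / (ρ_0 g)
```

Tokens created in lines 1 and 2 are called *roots*. Line 3 is well defined, because the core of a child contains the core of $s$. So the child is again last, and its core has no period at most $3\Delta_j$.

**Theorem 3.2.** *Let $p\ge2$ be fixed, and let $k\le N/2$, $0<\epsilon<1$ and $U\ge6F_p$. For each integer $1\le\tau\le U^{1/p}$, Algorithm 2 can be run in one pass in $\tilde O(\sigma)\cdot\mathrm{poly}(1/\epsilon)$ bits. With probability at least $2/3$, its output lies between*
$$C(\tau+g-1)-\epsilon U/\tau^p\quad\text{and}\quad C(\tau)+\epsilon U/\tau^p .$$

**Corollary 3.3.** *For fixed $p\ge2$, $k\le N/2$ and $0<\epsilon<1$, there is a one-pass algorithm using $\tilde O((N/k)^{1-2/p})\cdot\mathrm{poly}(1/\epsilon)$ bits whose output satisfies, with probability at least $2/3$, both $|\hat F_p-F_p|\le\epsilon F_p$ and*
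$$C((1+\epsilon)\tau)-\epsilon F_p/\tau^p\le\hat C(\tau)\le C(\tau)+\epsilon F_p/\tau^p\quad\text{for all }\tau\ge1 .$$

A reduction from ordinary items shows that the dependence on $N/k$ is right.

**Proposition 3.4.** *Let $p>2$ be fixed and $k\le N/2$. Approximating $F_p$ within a factor $2$, in one pass and with probability $2/3$, requires $\Omega((N/k)^{1-2/p})$ bits over an alphabet of size $O(N)$. If $k\ge9\log_2N$, the same holds over the binary alphabet.*

## 4 Conclusions

The frequency distribution of $k$-grams can be estimated within $\epsilon F_0$ in space independent of $k$. For $p>2$ and $k\le N/2$, its tail yields $F_p$ in nearly optimal space, which decreases with $k$. We have not optimized the update time, the logarithmic factors, or the power of $1/\epsilon$ in Corollary 3.3. We also leave open the case where $k$ is specified only after the stream.

## References

[1] N. Alon, Y. Matias and M. Szegedy, The space complexity of approximating the frequency moments, *STOC 1996*.

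[2] Z. Bar-Yossef, T. S. Jayram, R. Kumar and D. Sivakumar, An information statistics approach to data stream and communication complexity, *J. Comput. Syst. Sci.* 68 (2004).

[3] R. Becker, M. Canton, D. Cenzato, S.-H. Kim, B. Kodric and N. Prezza, Sketching and streaming for dictionary compression, arXiv:2310.17980.

[4] M. Bellare and J. Rompel, Randomness-efficient oblivious sampling, *FOCS 1994*.

[5] D. Breslauer and Z. Galil, Real-time streaming string-matching, *ACM Trans. Algorithms* 10(4) (2014).

[6] A. Chakrabarti, S. Khot and X. Sun, Near-optimal lower bounds on the multi-party communication complexity of set disjointness, *CCC 2003*.

[7] J. Y. Chen, P. Indyk and D. P. Woodruff, Space-optimal profile estimation in data streams with applications to symmetric functions, arXiv:2311.17868.

[8] M. Datar and S. Muthukrishnan, Estimating rarity and similarity over data stream windows, *ESA 2002*.

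[9] F. Ergün, H. Jowhari and M. Sağlam, Periodicity in streams, *APPROX-RANDOM 2010*.

[10] N. J. Fine and H. S. Wilf, Uniqueness theorems for periodic functions, *Proc. Amer. Math. Soc.* 16 (1965).

[11] P. Indyk and D. P. Woodruff, Optimal approximations of the frequency moments of data streams, *STOC 2005*.

[12] R. Jayaram, D. P. Woodruff and S. Zhou, Streaming algorithms with few state changes, arXiv:2406.06821.

[13] H. Kahn and T. E. Harris, Estimation of particle transmission by random sampling, *National Bureau of Standards Applied Mathematics Series* 12 (1951).

[14] R. M. Karp and M. O. Rabin, Efficient randomized pattern-matching algorithms, *IBM J. Res. Dev.* 31 (1987).

[15] B. Porat and E. Porat, Exact and approximate pattern matching in the streaming model, *FOCS 2009*.

[16] S. Singh, C. Estan, G. Varghese and S. Savage, Automated worm fingerprinting, *OSDI 2004*.

[17] N. Sivadasan, R. Srinivasan and K. Goyal, Kmerlight: fast and accurate k-mer abundance estimation, arXiv:1609.05626.

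[18] H. Yim, Y. Yamauchi, S. Kijima and M. Yamashita, Randomized approximation of the frequency of items in a stream using a small space.

## A Supplemental Proofs

Every run is aborted if it exceeds its space budget. Thus runs with wrong guesses do no harm.

### A.1 Proof of Lemma 2.2

(a) Stage $r$ holds the occurrences $s$ of $u[0,b_r)$ that have not yet been tested against the next entry. At time $s+b_{r+1}$, we use $\Phi(s)$ to promote or discard $s$.

Group the positions of stage $r$ into fixed blocks of length $\lceil b_r/2\rceil$. Only $O(1)$ blocks are in use at a time. By Fact 2.1, the occurrences in a block form an arithmetic progression, and its difference is a period of their union. So the progression and the values of $\Phi$ at its first two terms determine $\Phi$ at every term.

(b) Let $x$ be the substring. Use (a) to find the least offset $1\le\pi\le R$ at which $x[0,2R)$ recurs, and reject if there is none. If $\mathrm{per}(x)\le R$, Fact 2.1 gives $\pi=\mathrm{per}(x)$. We know $\pi$ after $3R$ symbols, which is early enough to compare $x[0,|x|-\pi)$ with $x[\pi,|x|)$.

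(c) Ignore the positions before $t+\Delta$. Choose $\gamma$ uniformly, and call $z\equiv\gamma\pmod\Delta$ a *grid point*. Its *record* consists of $z$, $\Phi(z)$, and the values $\Phi(z+2^i)$ for $2^i\le2\Delta$. We keep the records of the latest six grid points.

A *description* of $s$ is one of two things:

- the record of the grid point in $(s-\Delta,s]$;
- a tuple consisting of some $d\in[0,\Delta)$, $\varphi(S[s-d,s))$, and the values $\varphi(S[s-d,s-d+2^i))$ for $2^i\le2\Delta$.

A record can be converted to a tuple using $\Phi(s)$. A tuple for $s$ is valid for every position with the same surrounding string $S[s-\Delta,s+2\Delta)$.

An occurrence receives its record on entering the first stage with $b_r\ge2\Delta$, where $b_r<4\Delta$. Consider a block of this or a later stage, with first occurrence $s_1$. Occurrences before $s_1+\Delta$ keep their descriptions, which we store with consecutive repetitions compressed. All the others have the same surrounding string, by periodicity. They all receive the tuple of the first of them.

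An interval of length $\Delta$ meets at most two blocks of each such stage. So the number of changes of description within it grows by $O(1)$ per stage, and each block stores $\tilde O(1)$ descriptions.

The final shift is $(e-\gamma)\bmod\Delta$ for a position $e$ that does not depend on $\gamma$, so it is uniform. The new signature uses the lengths $2^i\le2\Delta$ and the lengths $d+b_r>2\Delta$. Its fingerprints follow by concatenation. ∎

### A.2 Proof of Theorem 3.1

We first show that nodes are far from periodic. We then bound the space and the variance.

**Lemma A.1.** *If $u$ is a node and $0\le a<b\le|u|/6$, then $u[a,|u|)$ does not have period $b-a$. Consequently, occurrences of $u$ are more than $|u|/6$ apart. If $u$ is a prefix of $d(u)$ distinct $k$-grams of $S$, then $|u|\,d(u)\le6F_0+|u|$.*

*Proof.* The first claim is vacuous for $|u|=1$. Otherwise let $c$ be the previous checkpoint, and suppose the claim fails.

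If $|u|=5c$, then $b<c$, so $u[c,5c)$ has a period at most $c$. This contradicts the definition. In the other case, $u[c,|u|-\pi)$ has period $\pi\le c<|u|/5$. It overlaps $u[a,|u|)$ in at least $3|u|/5\ge\pi+b-a$ symbols. By Fact 2.1, $u[c,|u|)$ has period $\pi$, again a contradiction. Taking $a=0$ gives the spacing.

Choose one occurrence $y$ of each $k$-gram with prefix $u$. By the spacing, all but at most one satisfy $y+|u|/6\le n$. For these, consider $w_{y+a}$ with $0\le a\le|u|/6$. Those with equal $a$ are distinct, since only a part of the common prefix was removed. Those with different $a$ are distinct by the first claim. Hence $(d(u)-1)|u|/6\le F_0$. ∎

A node is *alive* if it and its ancestors pass line 3. This has probability $1/\omega(u)$.

**Lemma A.2.** *With probability $1-1/\mathrm{poly}(N)$, Algorithm 1 can be run in $\tilde O(1)$ bits in addition to its counters.*

*Proof.* *Few nodes are alive.* Fix a power of two $\omega$ and an interval of $20\omega$ positions. Let $V$ consist of the positions $y$ in it for which $w_y$ has a node of weight $\omega$. Let $u_r(y)$ be the ancestor of this node at depth $r$, or the node itself if its depth is at most $r$. Put
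$$T_r=\frac1{121\,\omega}\sum_{y\in V}\omega(u_r(y))\,\mathbf 1[u_r(y)\text{ is alive}].$$
Then $T_0\le1$.

Condition on $h_1,\dots,h_{r-1}$ and group the terms by node. By the spacing in Lemma A.1, each group lies in $[0,1]$. The groups are $q$-wise independent, and their sum has mean $\mu=T_{r-1}$. For such a sum, the inequality of [4] states that
$$\Pr[|T_r-\mu|\ge a]\le8\big((q\mu+q^2)/a^2\big)^{q/2}.$$
Taking $a=2\sqrt{q\mu+q^2}$ gives $\sqrt{T_r+q}\le\sqrt{T_{r-1}+q}+\sqrt q$, except with probability $8\cdot2^{-q}$. By a union bound, for all $\omega$, every interval of $20\omega$ positions contains $O(\log^3N)$ positions with an alive node of weight $\omega$.

*Periodic positions are merged.* One position can be followed in $\tilde O(1)$ bits. After a checkpoint $c$, it applies Lemma 2.2(b) to the next $4c$ symbols. If it finds a period $\pi$, it compares successive blocks of $\pi$ symbols.

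Suppose $y$ begins these comparisons, and $y-\pi$ is still being followed and has the same first $5c$ symbols. From then on, the two make the same comparisons at the same times, so we add $y$ to the group of $y-\pi$. A group is stored as an arithmetic progression, as in A.1. A member leaves when it has read $k$ symbols. When a comparison fails, the members flip their coins one at a time.

*There are few groups.* Fix a time $t$, and consider the positions whose current node has weight $\omega$. Those that have read at most $20\omega$ symbols number $O(\log^3N)$.

For any other such $y$, the string $S[y+2\omega,t-2\omega)$ has smallest period $\pi<2\omega$. By Fact 2.1, $\pi$ is the same for all of them. Let $a$ be least such that $S[a,t-2\omega)$ has period $\pi$. Then $y\ge a-2\omega$. If $y\ge a+\pi$, then $y-\pi$ has the same first $5c$ symbols and the same coins, so $y$ joined its group. Thus each of these groups was founded in $[a-2\omega,a+\pi)$, and there are $O(\log^3N)$ of them. Summing over $\omega$ proves the lemma. ∎

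*Proof of Theorem 3.1.* Suppose $D\ge F_0$. Call a $k$-gram *exceptional* if it has a node longer than $6D$.

Let $w_y$ be exceptional. By Lemma A.1, the $k$-grams $w_{y+a}$ for $0\le a\le\min\{D,n-y\}$ are distinct. Hence $n-y<D$, and the spacing gives $f(w_y)=1$. So exceptional $k$-grams affect only $C(1)$. We estimate their number within $\epsilon D/16$ by following $O(\epsilon^{-2}\log N)$ random positions among the last $\min\{D,n\}$, without coins.

Every other $k$-gram receives a counter with probability $1/(8D)$, and the counter is then exact. Two distinct ones both receive counters with probability $\omega(u)/(8D)^2$, where $u$ is their longest common node. The numerator is $1$ if there is no common node.

Let $X$ be the number of counters of value at least $\tau$. Summing over non-exceptional $w$ and using Lemma A.1, we get
$$\mathrm E[X^2]\le\frac{F_0}{8D}+\frac1{(8D)^2}\Big(F_0^2+\sum_w\ \sum_{u\text{ node of }w}|u|\,d(u)\Big)=O(\log N).$$
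So the average of $O(\epsilon^{-2}\log N)$ independent outputs is within $\epsilon D/16$ of its mean with probability $0.9$. By Markov's inequality, these runs use $O(\epsilon^{-2}\log N)$ counters with probability $0.9$. A median of $O(\log N)$ such averages, with the exceptional estimate added at $\tau=1$, has error at most $\epsilon D/8$ for all $\tau$ with probability $1-1/\mathrm{poly}(N)$.

Run all guesses $D\le2N$ in parallel. At the end, start from $D\ge N$ and halve $D$ while its estimate of $C(1)$ is below $D/4$. This preserves $D\ge F_0$ and stops with $D\le8F_0$. ∎

### A.3 Proof of Theorem 3.2

We first prove three lemmas about the stream. We then bound the number of tokens, the effect of line 4, the error and the space, in that order.

Regard the padded stream as a cyclic string of length $N'=N+4k$. A $k$-gram containing a new symbol occurs once, so
$$\sum_{y=1}^{N'}f(w_y)^{p-1}\le F_p+5k\le U.\tag{1}$$
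The parameters satisfy
$$\tau^p\ge L^p\ge U/\Delta_0\ge\nu K.\tag{2}$$
In particular, $L\ge1$ whenever $J\ge1$.

**Lemma A.3.** *Let $J\ge1$ and $0\le j\le J$. Let $u$ be a level-$j$ core with $\mathrm{per}(u)>3\Delta_j$. Then each extension of $u$ has frequency at most $L$, and at most $L$ occurrences of $u$ are not last.*

*Proof.* Occurrences of an extension $x$ are more than $3\Delta_j$ apart. Their first $\Delta_j$ positions give $\Delta_jf(x)$ distinct positions $y$ with $f(w_y)\ge f(x)$. By (1), $\Delta_jf(x)^p\le U$, and (2) gives $f(x)\le L$.

If an occurrence is not last, Fact 2.1 shows that the period of $u$ continues for at least $\mathrm{per}(u)>3\Delta_j$ further symbols. These cover the extension. So all such occurrences have the same extension. ∎

**Lemma A.4.** *Let $1\le a\le b\le2k$ and $0\le o\le b-a$. At most $N'(b-a)(\log_2N')/a$ positions $y$ satisfy*
$$f(S[y+o,y+o+a))\ge2f(S[y,y+b)).$$

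*Proof.* Let $H_a$ be the entropy of the length-$a$ substring at a uniformly random cyclic position. By stationarity, $H_{a+1}-H_a$ is nonincreasing. Hence
$$H_b-H_a\le(b-a)H_a/a\le(b-a)(\log_2N')/a.$$
The binary logarithm of the ratio of the two frequencies is nonnegative, and its mean is $H_b-H_a$. Apply Markov's inequality. ∎

**Lemma A.5.** *Let $1\le j\le J$, and let $V$ be an interval of $\kappa$ positions. Put $X=\{s-d:s\in V\cap P_j,\ 0\le d<\Delta_j\}$. Then $|X|=O(L\Delta_j)$. The positions of $X$ carry $O(\Delta_j)$ distinct $k$-grams, and $O(\Delta_j)$ of them are last at level $j-1$.*

*Proof.* Put $R=3\Delta_j$, and let $s_1$ and $s_2$ be the extreme elements of $V\cap P_j$. By Fact 2.1, $S[s_1,s_2+\ell_j)$ has a period $\pi\le R$.

All but $O(R)$ positions of $X$ lie in $X'=[s_1,s_2-2R]$. For $y\in X'$, the string $S[y,y+k+R)$ lies in this periodic stretch. So $y$ is not last, and $X'$ carries at most $\pi$ distinct $k$-grams.

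If $|X'|\ge aR$ for an integer $a$, each of these $k$-grams has frequency at least $a$. Then (1) gives $a^pR\le U$, so $a\le L$. ∎

The *free process* is Algorithm 2 without line 4. We couple the two so that the actual tokens are a subset of the free ones. Let $A_j$ be the set of positions that can receive a level-$j$ token in the free process.

**Lemma A.6.** *The following hold in the free process.*

*(a) The expected number of level-$j$ tokens at any position is at most $\rho_j$.*

*(b) $\rho_j\sum_{y\in A_j}f(w_y)=O(\lambda\tau\sigma\log N)$.*

*(c) In Case B, the expected total number of tokens other than level-$0$ roots is $O(\lambda\sigma\log^2N)$.*

*Proof.* (a) Use downward induction on $j$. For each shift $d$, the position $y+d$ is either in $P_{j+1}$ or the target of at most one position. The first alternative contributes at most $\rho_j/\Delta_{j+1}$. The second contributes at most $2\rho_{j+1}/\Delta_{j+1}$, which is the same.

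(b) Suppose $A_j$ carries $D_j$ distinct $k$-grams. Hölder's inequality, (1) and (2) give
$$\rho_j\sum_{y\in A_j}f(w_y)\le\rho_jD_j^{1-2/p}U^{2/p}\le\lambda\tau\,2^{-j}(D_j/\Delta_0)^{1-2/p}.\tag{3}$$
For $j=J$, we have $D_J/\Delta_0=O(\nu K)$ and $K^{1-2/p}\le2^{J+1}$, which suffices. For $j<J$, it suffices to show that $D_j=O(\nu\Delta_j\log N)$.

Possible roots contribute $O(\nu\Delta_j)$ distinct $k$-grams, by Lemma A.5. Any other position of $A_j$ is $y=s-d$ for a target $s$ of level $j+1$. The core of $s$ has two different extensions. In Case A this is because its list has two runs. In Case B its frequency exceeds $2L$, and Lemma A.3 applies.

Put $\Delta=\Delta_{j+1}$. Call $S[y,y+k+2\Delta)$ the *outer* string of $y$, and $S[y+\Delta,y+\ell_{j+1})$ its *inner* string. The inner string lies in the core of $s$, and the outer string contains the extension of $s$. So this inner string belongs to at least two outer strings.

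For each such inner string, at least half of its outer strings have at most half its frequency. By Lemma A.4, there are $O(\nu\Delta\log N)$ such outer strings in total. The outer string determines $w_y$, so the bound on $D_j$ follows.

(c) There are $O(\rho_JN)=O(\lambda\nu/\tau)$ expected roots at level $J$. By Lemma A.5, the same bound holds at each level $1\le j<J$.

At a level-$j$ target, the core has frequency above $2L$ and the extension has frequency at most $L$. By Lemma A.4, there are $O(\nu\Delta_j\log N)$ targets. By (a), they produce $O(\lambda(\nu/\tau)\log N)$ children in expectation.

Finally, (2) and $K>\nu$ give $\tau\ge\nu^{2/p}$, that is, $\nu/\tau\le\sigma$. Sum over the levels. ∎

**The effect of line 4.** For a dyadic interval $I$, put
$$\theta_j(I)=\frac{20\rho_j}B\sum_{y\in I\cap A_j}f(w_y).$$
Lemma A.6(b) and the choice of $B$ give
$$\sum_I\theta_j(I)=O(L).\tag{4}$$

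Call $y\in A_j$ *exposed* at level $j$ if, for some $I\ni y$, a free token at $y$ would be active at time $\max I+3k$ with counter at most $\theta_j(I)$. In Case B, only level $0$ is considered to have exposed positions. Exposure does not depend on the random choices.

**Lemma A.7.** *With probability at least $0.98$, line 4 deletes only tokens at exposed positions. At each level, each core has $O(L)$ exposed positions.*

*Proof.* A counter never exceeds $f(w_y)$. By Lemma A.6(a), the expected number of free level-$j$ tokens in $I$ with $f(w_y)>\theta_j(I)$ is at most $B/20$.

In Case A, this number is a sum of independent contributions from the possible roots, each at most $2^J\le\sigma$. By Chernoff's bound, it is at most $B$ for all $j$ and $I$ with probability at least $0.99$.

In Case B, Chernoff's bound limits the contribution of level-$0$ roots to $B/2$. By Lemma A.6(c) and Markov's inequality, all other tokens together number at most $B/2$ with probability $0.99$. In particular, nothing is then deleted above level $0$.

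On these events, a token whose counter exceeds $\theta_j(I)$ is among the $B$ largest. This proves the first claim.

For the second claim, by (4) it suffices to show the following. At a fixed time, $O(\theta)$ positions of $A_j$ with a given core would have an active token with counter at most $\theta$. This is trivial for $\theta<1$, so let $\theta\ge1$.

*Level $j\ge1$, Case A.* Consider the processed part of one of the $16$ lists. Tokens in its current run have distinct counters. Among earlier runs, at most one position can still be waiting with a given counter $a$. Indeed, if there were two, the run of the later one would have at least $a$ members, so the earlier one would already have reached its target. This gives at most $32\theta$ positions.

*Level $0$.* If no occurrences are skipped, different positions have different counters. Otherwise $\mathrm{per}(w_y)>3\Delta_1$, and we claim that tokens occur only at last positions. Children are always last. For a root, $w_y$ contains a level-$1$ core with a period at most $3\Delta_1$, so Fact 2.1 forces $\mathrm{per}(w_y)>\kappa$. A token skips at most $12$ last positions, so there are at most $\theta+12\le13\theta$ positions. ∎

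**The error.** Let $Y$ be the set of $y\le n$ at which a level-$0$ token would have final counter in $[\tau,\tau+g)$. Only $k$-grams of frequency at least $\tau$ contribute to $Y$, and there are at most $M$ of them.

Without skipping, each such $w$ would contribute $\min\{g,f(w)-\tau+1\}$ positions. Skipping occurs only if $J\ge1$, and by Lemma A.3 it changes a counter by at most $L+12=O(L)$. Therefore
$$gC(\tau+g-1)-O(LM)\le|Y|\le gC(\tau)+O(LM).\tag{5}$$

Let $Z$ count the free level-$0$ tokens in $Y$. Let $Z^-$ count those for which neither the token nor any ancestor is at an exposed position. On the event of Lemma A.7, the count in line 5 lies between $Z^-$ and $Z$.

Fix shifts $d_j\in[0,\Delta_j)$ for $1\le j\le J$, and trace a position $y_0$ backward. For $j=1,2,\dots$, put $s_j=y_{j-1}+d_j$.

- If $s_j\in P_j$, the trace stops successfully.
- Otherwise let $y_j$ be the position whose target is $s_j$. The trace fails if there is none.

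A trace that reaches $y_J$ also stops successfully. In addition, we declare a trace to fail if any $y_j$ on it, including $y_0$, is exposed at level $j$. The induction of Lemma A.6(a) shows that the expected contribution of $y_0\in Y$ to $Z^-$ is $\rho_0$ times the probability of success under independent uniform shifts.

Now fix the shifts and a $k$-gram $w$, and trace all its occurrences. The positions $s_j$ are distinct, because the target map is injective. They all have the same core, namely the substring of $w$ of length $\ell_j$ at offset $d_1+\dots+d_j$. If they are not in $P_j$, the failures at level $j$ are bounded as follows.

- At most $L$ of the $s_j$ are not last, by Lemma A.3.
- Each of the $16$ lists has $O(L)$ members that are not targets. In Case B these are its first $\lceil2L\rceil$ members. In Case A there is at most one for each value of $a$, and runs have length at most $L$.
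- Only $O(L)$ of the $y_j$ are exposed, by Lemma A.7. This also holds at level $0$.

Hence
$$\rho_0\big(|Y|-O((J+1)LM)\big)\le\mathrm E[Z^-]\le\mathrm E[Z]\le\rho_0|Y|.\tag{6}$$

For the variance, consider a token of level $j\ge1$ with core $u$. A descendant in $Y$ has one of at most $M$ possible $k$-grams. That $k$-gram contains $u$ at offset $d_1+\dots+d_j<2\Delta_j$, where these are the shifts along the line of descent.

Since $\mathrm{per}(u)>3\Delta_j$, each $k$-gram permits at most one such offset. As $d_j$ is uniform, each line of descent ends in $Y$ with probability at most $M/\Delta_j$. So each of the token's two branches has at most $2^{j-1}M/\Delta_j\le1$ expected descendants in $Y$.

The two branches are independent given the token, and different roots are independent. Counting pairs of tokens by their last common ancestor gives
$$\mathrm{Var}[Z]\le(J+1)\,\mathrm E[Z].\tag{7}$$

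We have $(J+1)L/g=O(c_0\epsilon)$. By (5) and (6), $\mathrm E[Z]/(\rho_0g)$ is within $O(c_0\epsilon M)$ of the interval $[C(\tau+g-1),C(\tau)]$, and $\mathrm E[Z-Z^-]/(\rho_0g)=O(c_0\epsilon M)$.

Also $\rho_0g\ge\epsilon/(2\eta^2M)$. So (7) bounds the variance of $Z/(\rho_0g)$ by $O((J+1)\eta^2M^2/\epsilon)=O(c_0^2\epsilon^2M^2)$. For small $c_0$, Lemma A.7 and the inequalities of Markov and Chebyshev give the claimed accuracy with probability at least $0.9$.

**The space.** We treat the three kinds of stored objects in turn.

*Active tokens and their children.* The positions up to any point are a union of $O(\log N)$ dyadic intervals. So line 4 leaves $O(B\log N)$ active tokens per level.

Each token holds a signature of its core and the fingerprint of its extension. On activation, a token of level $j\ge1$ starts two independent copies of Lemma 2.2(c) with $\Delta=\Delta_j$. They see every later member of its list, because $15\kappa>3k+\Delta_j$.

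For the latest reported occurrence, the token prepares the extension and two tentative children. Their right endpoints have not yet passed, so the missing fingerprints can be read. After $\kappa$ more steps, it knows whether that occurrence is last. Thus it needs $\tilde O(1)$ bits. Its target does not depend on the two grids, so the shifts are independent and uniform, as line 3 requires. Over all levels, signatures have $O(\log^2N)$ entries.

Children awaiting activation have parents that were active $k$ steps earlier, so there are $O(B\log N)$ of them per level. A level-$0$ token that skips occurrences starts Lemma 2.2(a) on activation.

*Roots of level $J$.* Flip the coin for $y$ at time $y$, and build the signature while reading. Lemma 2.2(a), started one step later, finds every later occurrence. For $J\ge1$, this and Lemma 2.2(b) decide whether $y\in Q_J$.

The expected number of candidates awaiting activation is at most $3k\rho_J=300\lambda K/(\tau2^J)$. In Case B this is $O(\lambda)$. In Case A it is $O(\lambda K^{2/p}/\tau)=O(\lambda)$, since (2) gives $\tau^p\ge K^2$.

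*Roots of level $j<J$.* Here we cannot follow all candidates for $k$ steps, so we recover most of them from the period.

Put $R=3\Delta_{j+1}$. Test each *chunk* $S[iR,(i+4)R)$ by Lemma 2.2(b), and call it *good* if it has a period at most $R$. By Fact 2.1, a maximal sequence of consecutive good chunks has a common smallest period $\pi$. We store $\pi$, the start $a$ and $\Phi(a)$ for the current sequence.

If $y+d\in P_{j+1}$, all chunks contained in $[y+R,y+k-R)$ are good. We drop a candidate $y$ as soon as this fails. Otherwise, its sequence of chunks has $a<y+2R$.

Flip a first coin for $y$ at time $y$. If it is selected, draw $d$ and record $\Phi$ at $y$, at $y+d$ and at the points $y+2^i$ as they pass. At time $y+6R$, drop it if $y\ge a$. For each $y\ge a$, flip a replacement coin at time $t=y+k-4R$ instead, with a new $d$. The stream alone determines which coin applies, so the distribution in line 2 is preserved.

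Let $W$ be the two-sided $\pi$-periodic string that agrees with $S$ on $[t,t+\pi)$. While reading these symbols, a candidate can compute the fingerprint of any prescribed interval of $W$, by recording $\Phi$ at the phases of its endpoints. Unless the candidate is dropped, $S$ and $W$ agree on $[a,t+\pi)$. So a candidate $y\ge a$ recovers all the values of $\Phi$ that it missed.

By Fact 2.1, the remaining decisions are comparisons with $W$, completed by time $y+k+R$:

- We have $y+d\in P_{j+1}$ if and only if the level-$(j+1)$ core of $y+d$ agrees with $W$.
- Suppose this holds and $j\ge1$. If the core of $y$ differs from $W$, it has no period at most $\kappa$, so $y\in Q_j$. Otherwise $y\in Q_j$ if and only if $\pi>3\Delta_j$ and $S[y,y+\ell_j+\pi)$ differs from $W$.
- Suppose it holds and $j=0$. Then $\mathrm{per}(w_y)\le3\Delta_1$ if and only if $w_y$ agrees with $W$.

In the last situation, if $w_y$ agrees with $W$, no occurrence may be skipped. We therefore start Lemma 2.2(a) for the pattern $W[y,y+k)$ at time $t+\pi$. An occurrence beginning in $(y,t+\pi)$ overlaps $w_y$ in at least $2\pi$ symbols, so it begins at some $y+i\pi$. We count these by comparing successive blocks of $\pi$ symbols after $y+k$ with $W$, until one differs.

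At any time, the undecided candidates lie in three intervals of length $O(R)$: the most recent positions, the interval $[a-2R,a)$, and the positions about $k$ steps back. By Lemma A.5, the accepted roots awaiting activation lie in a fixed set of $O(L\Delta_j)$ positions. Both kinds number $O(\lambda)$ in expectation.

By Chernoff's bound, with high probability each level always has $O(\lambda+\log N)$ candidates and inactive roots. The total space is thus $\tilde O(B)=\tilde O(\sigma)\cdot\mathrm{poly}(1/\epsilon)$. This proves Theorem 3.2. ∎

### A.4 Proof of Corollary 3.3 and Proposition 3.4

*Proof of Corollary 3.3.* Let $\delta$ be a small constant multiple of $\epsilon/\log N$. Run Theorem 3.2 with accuracy $\delta$ for all powers of two $U\in[N,12N^p]$ and all thresholds $\lceil(1+\delta)^i\rceil\le U^{1/p}$. By taking medians, we may assume that all answers with $U\ge6F_p$ are correct.

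For real $\tau\ge1$, let $x$ be the least power of $1+\delta$ with $x\ge\tau$. Let $\hat C_U(\tau)$ be the answer for $\lceil x\rceil$, or $0$ if $\lceil x\rceil>U^{1/p}$. If $\delta\lceil x\rceil\le1$, then $g=1$ and $C(\lceil x\rceil)=C(x)$. Otherwise $\lceil x\rceil+g-1\le(1+4\delta)\tau$. In both cases, for $U\ge6F_p$,
$$C((1+4\delta)\tau)-\delta U/\tau^p\le\hat C_U(\tau)\le C(\tau)+\delta U/\tau^p .$$

Put $\hat C_U(\tau)=\hat C_U(1)$ for $\tau<1$. Substituting $\hat C_U$ in
$$F_p=\int_0^Np\tau^{p-1}C(\tau)\,d\tau$$
gives an estimate $\hat F_U$ with error $O(\delta U\log N)\le\epsilon U/48$.

Start from $U\ge6N^p$, and halve $U$ while $\hat F_U<U/24$. This preserves $U\ge6F_p$ and stops with $U\le48F_p$. Output $\hat F_U$ and $\hat C_U$. ∎

*Proof of Proposition 3.4.* For fixed $p>2$, consider streams of $r$ ordinary items from a universe of size $O(r)$. Approximating their $p$-th moment $G_p$ within any fixed factor in one pass requires $\Omega(r^{1-2/p})$ bits, even for non-uniform algorithms [2, 6].

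Take $r=\lfloor N/(2k)\rfloor$. Replace each item $e$ by the block $(e,1)\cdots(e,2k)$, and pad to length $N$ with part of the block of a new item. Label each occurrence of a $k$-gram by the item and the offset of its middle symbol.

Equal $k$-grams have equal labels, so $F_p\le2k(G_p+1)\le4kG_p$. The $k$-grams inside blocks give $F_p\ge kG_p$. Hence an approximation of $F_p$ gives one of $G_p$.

For the binary alphabet, use independent random blocks of $2k$ bits. A possible $k$-gram is specified by two items and an offset, so there are $O(N^2)$ possibilities. Equality of two possibilities with different labels requires at least $k/2$ independent equations between distinct bits:

- If the offsets differ, there are $k$ such equations, and each bit occurs in at most two of them.
- If the offsets agree, the middle blocks belong to different items and cover at least $k/2$ positions.

A union bound gives failure probability $O(N^42^{-k/2})<1$ for $k\ge9\log_2N$ and large $N$. So there are binary blocks for which equal $k$-grams have equal labels, and the same reduction applies. ∎
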